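# The Price of the Network in Multi-Agent Submodular Maximization via Maximum Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ networked agents can maximize a monotone submodular utility, one policy per agent, by running the continuous greedy process and merging its local iterates through maximum consensus. The best known guarantee for this algorithm reaches the ratio $1-1/\mathrm e-\epsilon$ after $O(N^2d(\mathcal G)/\epsilon)$ steps, where $d(\mathcal G)$ is the diameter of the communication graph. We ask how much the graph really slows the algorithm down, and answer the question for every connected graph, up to logarithmic factors. For general submodular utilities, the number of steps needed is $N/\epsilon$ times the mean distance between agents. For coverage utilities it is $N/\epsilon$, whatever the graph. Between the two lies a hierarchy: if each point of interest rewards up to $r$ observations, the worst graph needs $N^{2-1/r}$ steps for fixed $\epsilon$. We also determine the worst-case ratio when the algorithm is given too few steps.

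## 1 Introduction

Sensor placement and related planning tasks ask each member of a team to choose one policy from a private set $\mathcal P_i$ so as to solve

$$\max f(\mathcal R)\quad\text{s.t.}\quad |\mathcal R\cap\mathcal P_i|\le 1,\quad i=1,\dots,N, \tag{1}$$

where $f$ is monotone and submodular. The sequential greedy algorithm attains half of the optimum [3], and it can be routed through any connected network in $O(N)$ steps [9]. The continuous greedy process attains $1-1/\mathrm e$ [4, 5], but it is centralized.

Robey et al. [6] decentralized the continuous greedy process by average consensus, with an error that depends on a spectral gap. Rezazadeh and Kia [1] used maximum consensus instead. In their algorithm each agent discloses one policy per step, never waits for news from distant agents, and rounds its own part of the solution. They proved that $T$ steps give the ratio

$$\Big(1-\frac1{\mathrm e}\Big)\Big(1-\frac{2N^2d(\mathcal G)+N^2/2+N}{T}\Big). \tag{2}$$

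Their later extension to curvature and to several policies per agent [2] has the same order of error for (1). To our knowledge, no better guarantee and no graph-dependent lower bound is known for this algorithm. Bounds in terms of graph parameters exist for the sequential greedy algorithm with missing information [7, 8], and delays have been studied for online bandit algorithms [10].

In this paper we ask which property of the network the algorithm of [1] pays for. The answer depends on the utility.

- **General utilities.** Let $\sigma$ be the smallest total distance from one agent to all the others. Then $19\sigma/\epsilon$ steps give the ratio $1-1/\mathrm e-\epsilon$. This improves (2) by a factor of order at least $N$. On every graph it is tight up to a factor $O(\ln N/\ln(1/\epsilon))$, provided that $\epsilon$ is not below order $N^{-1/2}$.
- **Coverage utilities.** For this class, which contains the motivating application of [1], $O((N/\epsilon)\ln^2(N/\epsilon))$ steps suffice on every connected graph. Even the complete graph needs $\Omega(N/\epsilon)$ steps, so the network is almost free.
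- **Multiple coverage.** For $r$-fold coverage and fixed $\epsilon$, the number of steps on the worst graph is $N^{2-1/r}$ up to logarithmic factors. The ring attains it.

The lower bounds concern the algorithm of [1] and not all protocols. Agents that disclose their entire policy sets need only $d(\mathcal G)$ steps, and different algorithms with polylogarithmically many globally synchronized rounds are known [11, 12].

Sections 2 and 3 collect notation and background. Section 4 states the question, Section 5 answers it, and Section 6 gives an example. The proofs are in Appendix A, and the lemmas they rely on are in Appendix B.

## 2 Notation

The agents $\mathcal A=\{1,\dots,N\}$, $N\ge2$, are the nodes of a connected undirected graph $\mathcal G$ with neighbor sets $\mathcal N_i$ and distance $d(i,j)$. For nonempty $\mathcal S\subset\mathcal A$ put

$$\sigma(\mathcal S)=\min_{i\in\mathcal S}\sum_{j\in\mathcal S}d(i,j),\qquad \sigma=\sigma(\mathcal A).$$

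Let $W=\sum_{i<j}d(i,j)$ be the Wiener index of $\mathcal G$. The triangle inequality and averaging give $W/N\le\sigma\le2W/N$. Thus $\sigma$ is of the order of $N$ times the mean distance. Also $N-1\le\sigma\le Nd(\mathcal G)$.

The policy sets $\mathcal P_i$ are finite, nonempty and disjoint, and their union $\mathcal P$ has $n$ elements. For $\mathbf x\in[0,1]^n$, the random set $\mathcal R_{\mathbf x}$ contains each $p$ independently with probability $x_p$. Vector inequalities are entrywise, $\mathbf 1_p$ is the $p$th unit vector, and $z_+=\max\{z,0\}$. The letters $c,C$ denote positive absolute constants, and $c_r,C_r$ denote positive constants depending only on $r$. Their values may change between occurrences.

## 3 Submodular Functions

Write $\Delta_f(p|\mathcal R)=f(\mathcal R\cup\{p\})-f(\mathcal R)$. Throughout, $f(\emptyset)=0$ and $f$ is monotone and submodular. That is, $\Delta_f(p|\mathcal R)$ is nonnegative and nonincreasing in $\mathcal R$. Let $f^\star>0$ be the optimal value of (1), attained at $\{p_1^\star,\dots,p_N^\star\}$ with $p_i^\star\in\mathcal P_i$.

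The multilinear extension is $F(\mathbf x)=\mathbb E[f(\mathcal R_{\mathbf x})]$. Its partial derivative

$$F_p(\mathbf x)=\mathbb E[\Delta_f(p|\mathcal R_{\mathbf x}\setminus\{p\})]$$

is nonnegative, multilinear, nonincreasing in $\mathbf x$ and independent of $x_p$.

**Lemma 3.1 (See [4, 5], and [1] for (c)).** *Let $\mathbf x,\mathbf y\in[0,1]^n$.*

*(a) If $\mathbf x\le\mathbf y$, then $F(\mathbf y)-F(\mathbf x)\ge\sum_p(y_p-x_p)F_p(\mathbf y)$.*

*(b) $\sum_iF_{p_i^\star}(\mathbf x)\ge f^\star-F(\mathbf x)$.*

*(c) Suppose that $\mathbf x$ restricts to a probability vector on each $\mathcal P_i$. If $\bar{\mathcal P}$ consists of one independent draw from each of these vectors, then $F(\mathbf x)\le\mathbb E[f(\bar{\mathcal P})]\le f^\star$.*

An *$r$-fold coverage function* [13] has the form

$$f(\mathcal R)=\sum_u\gamma_u\min\{r,|\mathcal R\cap\mathcal P^u|\}. \tag{3}$$

Here $u$ ranges over finitely many points of interest, $\gamma_u\ge0$, and $\mathcal P^u\subset\mathcal P$ is the set of policies that observe $u$. For $r=1$ we call $f$ a *coverage function*.

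## 4 Problem Statement

We study the following algorithm without modification.

> **Algorithm 1** (Continuous greedy via maximum consensus [1]).
> Set $\mathbf x_i(0)=\mathbf 0$. For $t=0,\dots,T-1$, every agent $i$
> 1. selects a policy $p_{(i,t)}\in\mathcal P_i$ that maximizes its estimate of $F_p(\mathbf x_i(t))$;
> 2. sends $\mathbf x_i^-(t+1)=\mathbf x_i(t)+\frac1T\mathbf 1_{p_{(i,t)}}$ to its neighbors;
> 3. sets $\mathbf x_i(t+1)=\max_{j\in\mathcal N_i\cup\{i\}}\mathbf x_j^-(t+1)$, entrywise.
>
> Each agent then independently draws one of its $T$ selections uniformly at random. The drawn policies form $\bar{\mathcal P}$.

A *run* is the list of all selections. Its *ratio* is $\mathbb E[f(\bar{\mathcal P})]/f^\star$, with the expectation over the final draw. A run is *exact* if every selection maximizes the true derivative. It is *accurate* if every selection does so up to an additive error $\tau=f^\star/(NT)$.

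**Remark 4.1 (Sampling).** In [1] the derivatives are estimated from $K$ samples of $\mathcal R_{\mathbf x_i(t)}$. All marginal values lie in $[0,f^\star]$. By Hoeffding's inequality [14], if $K\ge2N^2T^2\ln(2nT/\delta)$, then with probability at least $1-\delta$ all $nT$ estimates are within $\tau/2$ of their means, and the run is accurate. For a fixed instance and $T$, only finitely many vectors $\mathbf x_i(t)$ can occur, so the probability of an exact run tends to one as $K\to\infty$.

Our question is the following. Given $\mathcal G$ and a class of utilities, how large must $T$ be to guarantee the ratio $1-1/\mathrm e-\epsilon$? On the complete graph, Algorithm 1 is the central continuous greedy algorithm, so any increase over that case is the price of the network.

## 5 The number of steps of the distributed continuous greedy algorithm

### 5.1 A short overview of the information flow

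Call a pair $a=(i,t)$ with $0\le t<T$ a *decision*, and write $\mathbf x_a=\mathbf x_i(t)$. A different decision $b=(j,s)$ *precedes* $a$, written $b\prec a$, if $s+d(i,j)\le t$. This is Lamport's happened-before order [15]. Two distinct decisions are *concurrent*, written $a\parallel b$, if neither precedes the other. Equivalently, $|t-s|<d(i,j)$.

The *vector* of a set $\mathcal B$ of decisions is $\mathbf x[\mathcal B]=\frac1T\sum_{b\in\mathcal B}\mathbf 1_{p_b}$. Let $\bar{\mathbf x}(t)$ be the vector of all decisions made before time $t$.

**Lemma 5.1.** *For every decision $a$, $\mathbf x_a=\mathbf x[\{b:b\prec a\}]$.*

Compared with $\bar{\mathbf x}(t)$, a remote agent may be missing order $Nd(\mathcal G)$ decisions. The analysis, however, is free to add up the decisions in a different order. If remote agents are counted early, nobody misses more than $2\sigma$ of them.

**Proposition 5.1.** *Let $i_0$ attain the minimum in $\sigma(\mathcal S)$. Give each decision $(i,t)$ with $i\in\mathcal S$ the level $t-d(i,i_0)$. Among these decisions, let $\mathbf y_\ell$ be the vector of those of level at most $\ell$, and let $\mathbf x_a^{\mathcal S}$ be the vector of those that precede $a$. If $a$ has level $\ell$, then*

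$$\mathbf x_a^{\mathcal S}\le\mathbf y_\ell,\qquad \sum_{q\ne p_a}(\mathbf y_\ell-\mathbf x_a^{\mathcal S})_q\le\frac{2\sigma(\mathcal S)}T. \tag{4}$$

*If $T\ge4\sigma(\mathcal S)$, then in every run*

$$\frac1T\sum_{a=(i,t),\ i\in\mathcal S}F_{p_a}(\mathbf x_a/2)\le4F(\bar{\mathbf x}(T)). \tag{5}$$

### 5.2 Analysis for general submodular utilities

Inequality (5) lets us charge the error of a decision to that decision's own derivative, rather than to $f^\star$.

**Theorem 5.1 (Sufficient number of steps).** *Every accurate run has ratio at least*

$$1-\frac1{\mathrm e}-\frac{19\sigma}T.$$

The next result shows that $\sigma$ is the right parameter on each individual graph.

**Theorem 5.2 (Necessary number of steps).** *There are $c,C>0$ such that the following holds for every connected $\mathcal G$ and every $\epsilon$ with $CN^{-1/2}\le\epsilon\le c$.*

*(a) If $T\le cN/\epsilon$, there is a coverage instance on which every exact run has ratio below $1-1/\mathrm e-\epsilon$.*

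*(b) If $T\le c\,\dfrac\sigma\epsilon\,\dfrac{\ln(1/\epsilon)}{\ln N}$, there is a monotone submodular instance with the same property.*

For $\epsilon=N^{-\theta}$ with fixed $0<\theta<1/2$, the required number of steps is therefore $\Theta(\sigma/\epsilon)$ on every graph.

With far fewer steps, the ratio is governed by the groups of agents that are close enough to cooperate. Call $\mathcal S$ *compact* if $\sigma(\mathcal S)\le T/4$. Let $\chi_T$ be the least total weight of a nonnegative weighting of the compact sets that covers each agent with weight at least one.

**Theorem 5.3 (Ratio below the threshold).** *For every connected $\mathcal G$ and every $T\ge1$, the infimum $\alpha$ of the ratio over all instances and exact runs satisfies*

$$\frac1{4\chi_T+1}\le\alpha\le\frac{10\lceil\ln2T\rceil(1+\ln N)}{\chi_T}.$$

This parallels the bounds of [8] for the sequential greedy algorithm, with compact sets in the role of cliques.

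### 5.3 Analysis for coverage utilities

**Theorem 5.4 (A guarantee independent of the graph).** *Let $f$ be an $r$-fold coverage function, let $T\ge N$, and put*

$$\beta=\frac{N\ln^2T}{T^{r/(2r-1)}}.$$

*On every connected graph, every accurate run has ratio at least $1-1/\mathrm e-C\beta$ if $r=1$, and at least $1-1/\mathrm e-C_r\beta^{1/3}$ if $r\ge2$.*

The idea is as follows. Utility is lost when many concurrent decisions observe the same point. In a connected graph, many of the decisions that observe this point must then have *recently heard* of one another (Lemma B.2). So the selected policies have recently lost value. But a policy was never worth more than its agent's best policy, and the value of the best policy only decreases. The recent losses therefore telescope. A similar alternative between making progress and lowering marginal values underlies [11, 12].

For $r\ge2$, a fresh point loses value only after $r$ observations, so the warning arrives later. The exponent in Theorem 5.4 measures this effect exactly.

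**Proposition 5.2.** *On the ring, for all $r,T\ge1$, there is an $r$-fold coverage instance on which every exact run has ratio at most $32r\,T^{r/(2r-1)}/N$.*

**Remark 5.1 (The hierarchy).** For fixed $r$ and $\epsilon$, Theorem 5.4 shows that $O((N\ln^2N)^{2-1/r})$ steps suffice on every graph. By Proposition 5.2, the ring needs $(N/(64r))^{2-1/r}$ steps even for the ratio $1/2$. The complete graph needs only $O(N)$ steps by Theorem 5.1. Independence from the graph thus fails already for twofold coverage.

## 6 Numerical Example

The figures in this section are evaluations of the proved bounds, not simulations. Table 1 gives the order of the number of steps for small fixed $\epsilon$. Its last two columns are tight up to logarithmic factors. The second and third graphs have diameters of the same order, so the diameter does not determine the answer.

| Graph | Diameter | Bound (2) | General utilities | Coverage |
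|---|---|---|---|---|
| Complete graph | $1$ | $N^2$ | $N$ | $N$ |
| Star with a tail of length $\sqrt N$ | $\sqrt N$ | $N^{5/2}$ | $N$ | $N$ |
| Square grid | $\sqrt N$ | $N^{5/2}$ | $N^{3/2}$ | $N$ |
| Ring | $N$ | $N^3$ | $N^2$ | $N$ |

*Table 1: Steps needed for the ratio $1-1/\mathrm e-\epsilon$.*

Consider a ring of $10^4$ agents with $\epsilon=0.1$. Bound (2) asks for about $6.3\times10^{12}$ steps, and Theorem 5.1 asks for $4.75\times10^9$.

Now let $T=10^4$, which is twice the diameter. Lemma B.3 applies with $r=2$, $\rho=20$, $M=500$ and $\lambda=0.038$. It gives a twofold coverage instance with ratio at most $0.2$, well below the sequential greedy guarantee.

## 7 Conclusion

Maximum consensus slows the continuous greedy process by the mean distance of the network for general submodular utilities, and not at all for coverage utilities, in both cases up to logarithmic factors. Multiple coverage interpolates between the two. We have not determined the logarithmic factors, nor the dependence on $\epsilon$ for $r\ge2$. Our lower bounds are for exact runs and leave open whether deliberate noise in the selections helps.

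## Appendix A: Proof of the Results in Section 5

**Proof of Lemma 5.1.** Use induction on $t$. On the coordinates in $\mathcal P_j$, the vector $\mathbf x_k^-(t+1)$ records the decisions of $j$ up to time $t-d(k,j)$. This also holds for $k=j$. These sets of decisions are nested, so the maximum over $k\in\mathcal N_i\cup\{i\}$ is attained at a node closest to $j$. It records the decisions of $j$ up to time $t+1-d(i,j)$ if $j\ne i$, and up to time $t$ if $j=i$. $\square$

**Proof of Proposition 5.1.** Write $d_j=d(j,i_0)$ and $a=(i,t)$. If $(j,s)\prec a$, then $s-d_j\le t-d(i,j)-d_j\le t-d_i$. This gives the first part of (4).

Suppose that $(j,s)$ has level at most $\ell$ and does not precede $a$. If $j=i$, it is $a$ itself. Otherwise

$$t-d(i,j)<s\le t-d_i+d_j,$$

which leaves at most $d(i,j)-d_i+d_j\le2d_j$ values of $s$. Summing over $j\in\mathcal S$ completes (4).

Let $T\ge4\sigma(\mathcal S)$. Apply Lemma B.1 with $\mathbf z=\mathbf x=\mathbf x_a^{\mathcal S}/2$ and $\mathbf y=\mathbf y_\ell/2$. By (4),

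$$F_{p_a}(\mathbf y_\ell/2)\ge\tfrac12F_{p_a}(\mathbf x_a^{\mathcal S}/2)\ge\tfrac12F_{p_a}(\mathbf x_a/2).$$

Lemma 3.1(a) then gives

$$F(\mathbf y_\ell/2)-F(\mathbf y_{\ell-1}/2)\ge\frac1{4T}\sum_{a\text{ of level }\ell}F_{p_a}(\mathbf x_a/2).$$

Sum over all levels and use $\mathbf y_\ell/2\le\bar{\mathbf x}(T)$. $\square$

**Proof of Theorem 5.1.** We may assume $T\ge4\sigma$. Apply Proposition 5.1 with $\mathcal S=\mathcal A$. For $a=(i,t)$ of level $\ell$, Lemma B.1, accuracy and $\mathbf x_a\le\mathbf y_\ell$ give

$$F_{p_a}(\mathbf y_\ell)\ge F_{p_a}(\mathbf x_a)-\frac{4\sigma}TF_{p_a}(\mathbf x_a/2)\ge F_{p_i^\star}(\mathbf y_\ell)-\tau-\frac{4\sigma}TF_{p_a}(\mathbf x_a/2).$$

Let $D=\max_id(i,i_0)\le\sigma$. Each level $0\le\ell<T-D$ contains one decision of every agent. We evaluate the gradient at the end of the step, as in [16]. For these levels, Lemma 3.1(a) and (b) yield

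$$F(\mathbf y_\ell)-F(\mathbf y_{\ell-1})\ge\frac{f^\star-F(\mathbf y_\ell)}T-\epsilon_\ell,$$

where $\epsilon_\ell\ge0$ and, by (5), $\sum_\ell\epsilon_\ell\le(1+16\sigma)f^\star/T$. Iterating,

$$f^\star-F(\bar{\mathbf x}(T))\le\Big((1+1/T)^{-(T-D)}+\frac{17\sigma}T\Big)f^\star.$$

Finally,

$$(1+1/T)^{-(T-D)}\le \mathrm e^{-(T-D)/(T+1)}\le\frac1{\mathrm e}+\frac{D+1}{T+1}\le\frac1{\mathrm e}+\frac{2\sigma}T.$$

Lemma 3.1(c) completes the proof. $\square$

**Proof of Theorem 5.2.** The hypotheses allow us to assume that $N$ exceeds any fixed constant. We build decoy policies that appear as valuable as the good policies when they are selected, but overlap with concurrent decoys.

*Step 1: Weights.* Let $i_0$ attain $\sigma$, and put

$$d_i=d(i,i_0),\qquad \bar d=\lceil\sigma/N\rceil,\qquad L_i=2d_i+2\bar d+1,\qquad \Lambda=\sum_iL_i,\qquad w_i=L_i/\Lambda.$$

Since $\sigma\ge N/2$, we have $\bar d\le2\sigma/N$ and $\Lambda=2\sigma+N(2\bar d+1)\le8\sigma$. A shortest path from $i_0$ to $i$ shows that $\sigma\ge d_i^2/2$. Hence

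$$\frac1{4N}\le w_i\le\frac{d_i}\sigma+\frac1N\le\frac3{\sqrt N}. \tag{6}$$

Moreover, $L_i\le4N$, and $w_j\ge w_i/2$ whenever $j\in\mathcal N_i$.

*Step 2: The instances.* Agent $i$ has a policy $o_i$ and $T$ decoys, which we name $(i,0),\dots,(i,T-1)$ after its decisions. The relations $\prec$ and $\parallel$ thus apply to decoys. Define

$$h_0(\mathcal R)=\sum_t\max\{w_i:(i,t)\in\mathcal R\},$$

where an empty maximum is zero. This function is monotone and submodular.

Next let $\kappa\ge1$ be an integer. For a set $\mathcal R$ of decoys, let $\operatorname{con}(\mathcal R)$ be its number of unordered concurrent pairs, and put

$$\psi_0(\mathcal R)=|\mathcal R|-\frac{\operatorname{con}(\mathcal R)}{4\kappa},\qquad \psi(\mathcal R)=\begin{cases}\min\{\kappa,\psi_0(\mathcal R)\},&|\mathcal R|\le2\kappa,\\ \kappa,&|\mathcal R|>2\kappa.\end{cases}$$

For $|\mathcal R|<2\kappa$ and $a\notin\mathcal R$, the marginal $\Delta_{\psi_0}(a|\mathcal R)$ lies in $[1/2,1]$ and is nonincreasing in $\mathcal R$. In particular, $\psi=\kappa$ on sets of size $2\kappa$. Therefore

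$$\Delta_\psi(a|\mathcal R)=\min\{\Delta_{\psi_0}(a|\mathcal R),(\kappa-\psi_0(\mathcal R))_+\}\quad\text{if }|\mathcal R|<2\kappa,$$

and $\Delta_\psi(a|\mathcal R)=0$ otherwise. So $\psi$ is monotone and submodular. Its marginals are at most one, with equality if $|\mathcal R|<\kappa$ and no member of $\mathcal R$ is concurrent with $a$.

For $k\in\mathbb Z$, define the *window* $\mathcal W_k=\{(i,t):|t-k|\le d_i+\bar d\}$. A window contains at most $\Lambda$ decoys, and $(i,t)$ lies in exactly $L_i$ windows. Put

$$h_1(\mathcal R)=\frac1\Lambda\sum_k\psi(\mathcal R\cap\mathcal W_k).$$

Instance I uses $h=h_0$. Instance II uses $h=(h_0+h_1)/2$, and is considered only when $T\ge N$ and

$$\Big(\frac{8\mathrm e\sigma}{\kappa T}\Big)^\kappa\le(NT)^{-4}. \tag{7}$$

Suppose a random set contains any $\kappa$ given decoys with probability at most $T^{-\kappa}$. By (7) and a union bound, it then has $\kappa$ or more members in a given window with probability at most $(NT)^{-4}$.

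In both instances, let $v_i=1-\mathrm e^{-w_i}$, $\xi=(NT)^{-2}$, and

$$f(\mathcal R)=1-\Big(1-\sum_{o_i\in\mathcal R}v_i\Big)\mathrm e^{-h(\mathcal R)}+\xi\sum_{(i,t)\in\mathcal R}(T-t).$$

The product form follows the classical tight examples for the greedy algorithm [17]. The marginal of $o_i$ is $v_i\mathrm e^{-h(\mathcal R)}$. The marginal of $a=(i,t)$ is

$$\Big(1-\sum_{o_j\in\mathcal R}v_j\Big)\mathrm e^{-h(\mathcal R)}\big(1-\mathrm e^{-\Delta_h(a|\mathcal R)}\big)+\xi(T-t).$$

Both are nonnegative and nonincreasing, because $\sum_jv_j\le1$. So $f$ is monotone and submodular.

Instance I is a coverage instance. To see this, take independent unit-rate Poisson processes $\Pi_t$ on $[0,1]$. Associate with $(i,t)$ the event that $\Pi_t$ meets $[0,w_i]$. Associate with the $o_i$ disjoint events of probabilities $v_i$, independent of the processes. Apart from its last sum, $f(\mathcal R)$ is the probability of the union of the associated events, so the atoms of these events serve as points of interest. The last sum is represented by one private point per decoy.

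*Step 3: In an exact run, every decision $a$ selects the decoy $a$.* Let $a=(i,t)$, and assume the claim for earlier times. Then $\mathcal R=\mathcal R_{\mathbf x_a}$ contains each $b\prec a$ independently with probability $1/T$, and nothing else. Put $Z=\mathbb E[\mathrm e^{-h(\mathcal R)}]$. All derivatives below are taken at $\mathbf x_a$.

The $h$-marginals of agent $i$ are at most $w_i$. Hence

$$F_{o_i}=v_iZ,\qquad F_{(i,s)}\le v_iZ+\xi(T-t-1)\quad\text{for }s>t.$$

In Instance I, $\Delta_h(a|\mathcal R)=w_i$ always. In Instance II, this holds unless a window containing $a$ has at least $\kappa$ members of $\mathcal R$. That event has probability at most $L_i(NT)^{-4}<\xi$. In both cases,

$$F_a>v_iZ+\xi(T-t-1).$$

It remains to rule out an old decoy $p=(i,s)$ with $s<t$. Choose $j\in\mathcal N_i$, and note that $p'=(j,s)\prec a$. Put $Z'=\mathbb E[\mathrm e^{-h(\mathcal R\setminus\{p,p'\})}]$. Jensen's inequality gives $Z'\ge1/\mathrm e$. When $p'$ is present, the $h_0$-marginal of $p$ is at most $w_i/2$, so its $h$-marginal is at most $3w_i/4\le4v_i/5$. Therefore

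$$F_p\le v_iZ'\Big(1-\frac1{5T}\Big)+\xi T,\qquad Z\ge Z'\Big(1-\frac{v_i}T\Big)\Big(1-\frac{v_j}T\Big)\ge Z'\Big(1-\frac1{10T}\Big).$$

Here we used (6) and that $N$ is large. Since $v_i\ge1/(5N)$,

$$F_p\le v_iZ-\frac1{50\mathrm eNT}+\frac1{N^2T}\le v_iZ.$$

Thus $a$ is the unique maximizer.

*Step 4: The output.* The set $\bar{\mathcal P}$ contains one uniformly random decoy of each agent. By (6), $f^\star\ge\sum_iv_i\ge1-2/\sqrt N$. Write $\mathbb E[h(\bar{\mathcal P})]=1-\theta$. Jensen's inequality gives $\mathbb E[f(\bar{\mathcal P})]\le1-\mathrm e^{\theta-1}+1/N$. The ratio is therefore at most

$$1-\frac1{\mathrm e}-\frac\theta{\mathrm e}+O(N^{-1/2}), \tag{8}$$

and it suffices to obtain $\theta\ge6\epsilon$.

In Instance I, $1-h_0(\bar{\mathcal P})$ is at least $1/(4N)$ times the number of agents whose drawn time equals that of a lower-numbered agent. Each of the last $\lfloor N/2\rfloor$ agents has this property with probability at least $1-\mathrm e^{-N/(2T)}$. So $\theta\ge\frac1{30}\min\{1,N/T\}$. This settles both parts of the theorem when $T\le N/(180\epsilon)$, and in particular proves (a).

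Now consider Instance II. Since $T\ge N$, agents $i$ and $j$ have at least $Td(i,j)$ concurrent pairs of decoys. There are thus at least $TW\ge TN\sigma/2$ such pairs in total.

If $(i,t)\parallel(j,s)$, then $|t-s|<d_i+d_j$. So some integer is within $d_i$ of $t$ and within $d_j$ of $s$, and the two decoys share at least $2\bar d\ge2\sigma/N$ windows. Fix one of these windows. By (7), with probability at least $1/(2T^2)$ the set $\bar{\mathcal P}$ contains both decoys and fewer than $\kappa$ other members of the window. In that case it has at most $2\kappa$ members in the window.

We have $\psi(\mathcal R)\le|\mathcal R|$ always, and $\psi(\mathcal R)\le\psi_0(\mathcal R)$ when $|\mathcal R|\le2\kappa$. Consequently,

$$1-\mathbb E[h_1(\bar{\mathcal P})]\ge\frac1{4\kappa\Lambda}\cdot\frac{TN\sigma}2\cdot\frac{2\sigma}N\cdot\frac1{2T^2}\ge\frac\sigma{64\kappa T}.$$

As $h_0(\bar{\mathcal P})\le1$, this gives $\theta\ge\sigma/(128\kappa T)$.

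To finish (b), let $T>N/(180\epsilon)\ge N$ and choose $\kappa=\lfloor\sigma/(768\epsilon T)\rfloor$. For small $c$, the bound on $T$ gives $\kappa\ge32\ln N/\ln(1/\epsilon)$. Also $8\mathrm e\sigma/(\kappa T)=O(\epsilon)$, which is at most $\sqrt\epsilon$. The left side of (7) is then at most $N^{-16}$. Since $T\le N^3$, condition (7) holds, and $\theta\ge6\epsilon$. $\square$

**Proof of Theorem 5.3.** In an exact run, $F_{p_a}(\mathbf x_a/2)\ge F_{p_i^\star}(\bar{\mathbf x}(T))$ for $a=(i,t)$. By (5), every compact set $\mathcal S$ satisfies

$$\sum_{i\in\mathcal S}F_{p_i^\star}(\bar{\mathbf x}(T))\le4F(\bar{\mathbf x}(T)).$$

Sum over an optimal fractional cover and apply Lemma 3.1(b). This gives $f^\star\le(4\chi_T+1)F(\bar{\mathbf x}(T))$, which is the lower bound.

For the upper bound, linear programming duality gives nonnegative weights on the agents, with total $\chi_T$, such that each compact set has weight at most one. Sort them as $z_1\ge\dots\ge z_N$. Some $k$ satisfies $kz_k\ge\chi_T/(1+\ln N)$, since otherwise their sum would be below $\chi_T$. Let $\mathcal S$ consist of the $k$ heaviest agents and put $B=1/z_k$. Compact subsets of $\mathcal S$ have at most $B$ members. Singletons are compact, so $B\ge1$.

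Let $\rho=\lfloor T/(4B)\rfloor+1$. Each $i\in\mathcal S$ has fewer than $\lfloor B\rfloor$ other members of $\mathcal S$ within distance $\rho-1$. Otherwise $i$ and $\lfloor B\rfloor$ of them would form a compact set of size greater than $B$.

Apply Lemma B.3 with $\lambda=1/4$ and $r=\lceil\ln2T\rceil$. Here $M\le\min\{T,5B\}$, so $\lambda^r<1/(2M)$. The resulting ratio is at most $10rB/k\le10r(1+\ln N)/\chi_T$. $\square$

**Proof of Theorem 5.4.** We may assume that $\beta$ is smaller than a suitable constant depending on $r$. Put $\eta=0$ if $r=1$ and $\eta=\beta^{1/3}$ otherwise. Let

$$T_1=\lceil(1-\eta)T\rceil,\qquad \rho=T^{(r-1)/(2r-1)},\qquad g_i(t)=\max_{p\in\mathcal P_i}F_p(\mathbf x_i(t)),\qquad \Gamma(t)=\sum_ig_i(t).$$

Each $g_i$ is nonincreasing and $\Gamma(0)\le Nf^\star$. By Lemma 3.1(b), $\Gamma(t)\ge f^\star-F(\bar{\mathbf x}(t))$. Steps 1–3 show that, for every $0\le t_0<T_1$,

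$$F(\bar{\mathbf x}(T_1))-F(\bar{\mathbf x}(t_0))\ge\frac1T\sum_{t=t_0}^{T_1-1}\Gamma(t)-\mu\big(\Gamma(t_0)+f^\star\big), \tag{9}$$

where $\mu=CN\ln T/T$ if $r=1$ and $\mu=C_rN\rho\ln T/(\eta^2T)$ otherwise. Step 4 deduces the theorem.

*Step 1: The loss comes from concurrent pairs.* For a point $u$, define

$$q^u(\mathbf x)=\mathbb P[|\mathcal R_{\mathbf x}\cap\mathcal P^u|<r],\qquad q_p^u(\mathbf x)=\mathbb P[|\mathcal R_{\mathbf x}\cap\mathcal P^u\setminus\{p\}|<r].$$

Then $q^u\le q_p^u$ and $F_p=\sum_{u:\,p\in\mathcal P^u}\gamma_uq_p^u$. For $a=(i,t)$, put $\pi_a^u=q^u(\mathbf x_a)$ and $\omega_a=1/(T-k_a)$, where $k_a\le t$ is the number of earlier selections of $p_a$. Let $\mathcal B$ be the set of decisions with times in $[t_0+8N,T_1)$, and let $\mathcal D^u=\{a:p_a\in\mathcal P^u\}$. We claim that

$$F(\bar{\mathbf x}(T_1))-F(\bar{\mathbf x}(t_0))\ge\frac1T\sum_{a\in\mathcal B}F_{p_a}(\mathbf x_a)-E, \tag{10}$$

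where

$$E=\sum_u\gamma_u\sum_{\{a,b\}\subset\mathcal B\cap\mathcal D^u,\ a\parallel b}\omega_a\omega_b\min\{\pi_a^u,\pi_b^u\}.$$

Fix $u$. List $\mathcal B\cap\mathcal D^u$ by nonincreasing $\pi_a^u$, breaking ties by increasing time. This order extends $\prec$. Add the listed decisions to $\bar{\mathbf x}(t_0)$ one at a time. The final vector is at most $\bar{\mathbf x}(T_1)$.

Let $\mathcal C_a$ be the set of decisions listed before $a$ and concurrent with it. All decisions made before time $t_0$ precede $a$. So the vector reached just before adding $a$ is at most $\mathbf x_a+\mathbf x[\mathcal C_a]$. Adding $a$ therefore raises the term of $F$ belonging to $u$ by at least

$$\frac{\gamma_u}T\,q_{p_a}^u(\mathbf x_a+\mathbf x[\mathcal C_a]).$$

To estimate this, add the members of $\mathcal C_a$ to $\mathbf x_a$ in order of time. None of them belongs to the agent of $a$. Just before $b$ is added, the current vector $\mathbf v\ge\mathbf x_a$ has $v_{p_a}=k_a/T$ and $v_{p_b}\le k_b/T$. Adding $b$ lowers $q_{p_a}^u$ by

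$$\frac1T\,\mathbb P[|\mathcal R_{\mathbf v}\cap\mathcal P^u\setminus\{p_a,p_b\}|=r-1]\le\frac{q^u(\mathbf v)}{T(1-v_{p_a})(1-v_{p_b})}\le T\omega_a\omega_b\pi_a^u.$$

Since $\pi_a^u\le\pi_b^u$, summing over $b$, $a$ and $u$ proves (10).

By accuracy, the first term on the right of (10) is at least

$$\frac1T\sum_{t=t_0}^{T_1-1}\Gamma(t)-\frac{8N\Gamma(t_0)+f^\star}T.$$

For (9), it remains to bound $E$.

*Step 2: From concurrent pairs to recent news.* Let $\mathcal L$ and $\mathcal K_L(a)$ be as in Lemma B.2. Apply that lemma with $\nu_a=\omega_a$ for those $a\in\mathcal B\cap\mathcal D^u$ that have $\pi_a^u>s$, and $\nu_a=0$ otherwise. Integrating over $s\in[0,1]$ and summing over $u$ gives

$$E\le5N\sum_{a\in\mathcal B}\ \sum_{u:\,a\in\mathcal D^u}\gamma_u\pi_a^u\omega_a\Big(\omega_a+\sum_{L\in\mathcal L}\frac{16}L\sum_{b\in\mathcal K_L(a)\cap\mathcal D^u}\omega_b\Big). \tag{11}$$

For $a=(i,t)\in\mathcal B$ and $L\in\mathcal L$, define the recent losses of value

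$$\delta_{a,L}^u=q_{p_a}^u(\mathbf x_i(t-L))-q_{p_a}^u(\mathbf x_a)\ge0,\qquad \delta_{a,L}=\sum_{u:\,a\in\mathcal D^u}\gamma_u\delta_{a,L}^u.$$

Then $\delta_{a,L}=F_{p_a}(\mathbf x_i(t-L))-F_{p_a}(\mathbf x_a)\le g_i(t-L)-g_i(t)+\tau$. Telescoping over $t$, with $L\le8N$, gives

$$\frac1L\sum_{a\in\mathcal B}\delta_{a,L}\le\Gamma(t_0)+f^\star. \tag{12}$$

The decisions in $\mathcal K_L(a)$ precede $a$ and have times at least $t-L$. Hence

$$\mathbf x_a\ge\mathbf x_i(t-L)+\mathbf x[\mathcal K_L(a)]. \tag{13}$$

*Step 3: Recent news lowers the value of the selected policy.* First let $r=1$. For $a\in\mathcal D^u$,

$$q_{p_a}^u(\mathbf x)=\prod_{p\in\mathcal P^u\setminus\{p_a\}}(1-x_p),\qquad q_{p_a}^u(\mathbf x_a)=T\omega_a\pi_a^u.$$

Consider a policy $p$ in this product. Suppose that its coordinate in $\mathbf x_a$ is $k/T$ and that $m$ decisions of $\mathcal K_L(a)$ select it. Each of these has $\omega_b\le1/(T-k)$. By (13), passing from $\mathbf x_a$ to $\mathbf x_i(t-L)$ multiplies the factor of $p$ by at least $1+m/(T-k)$. No decision of $\mathcal K_L(a)$ selects $p_a$. Multiplying over $p$, we obtain

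$$\delta_{a,L}^u\ge T\omega_a\pi_a^u\sum_{b\in\mathcal K_L(a)\cap\mathcal D^u}\omega_b.$$

Now use (11), (12) and $\omega_{(i,t)}\le1/(T-t)$:

$$E\le\frac{5N}T\sum_{a\in\mathcal B}\Big(\omega_aF_{p_a}(\mathbf x_a)+\sum_{L\in\mathcal L}\frac{16}L\delta_{a,L}\Big)\le\frac{5N}T\big(1+\ln T+16|\mathcal L|\big)\big(\Gamma(t_0)+f^\star\big).$$

As $|\mathcal L|=O(\ln T)$, this proves (9) for $r=1$.

Let $r\ge2$. Fix $a\in\mathcal B\cap\mathcal D^u$ and $L\in\mathcal L$, and put $m=|\mathcal K_L(a)\cap\mathcal D^u|$. We claim that

$$\frac{\pi_a^um}L\le C_r\rho\Big(q_{p_a}^u(\mathbf x_a)+\frac TL\delta_{a,L}^u\Big). \tag{14}$$

This is immediate if $m\le2r\rho L$. Assume $m>2r\rho L$. Since $m\le2L^2$, it follows that $L>\rho$ and $m>\rho^2$.

The vector $\mathbf z=\mathbf x[\mathcal K_L(a)\cap\mathcal D^u]$ is supported on $\mathcal P^u\setminus\{p_a\}$. Put $y=m/(2rT)$. The total mass of $\mathbf z$ is $2ry$, and its entries are at most $L/T\le y$. We can therefore greedily form $r$ disjoint groups of coordinates, each of mass at least $y$. It follows that

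$$\mathbb P[|\mathcal R_{\mathbf z}|\ge r]\ge P:=(1-\mathrm e^{-y})^r.$$

By (13), $\mathcal R_{\mathbf x_a}$ stochastically contains the union of independent copies of $\mathcal R_{\mathbf x_i(t-L)}$ and $\mathcal R_{\mathbf z}$. Thus $q_{p_a}^u(\mathbf x_a)\le(1-P)\,q_{p_a}^u(\mathbf x_i(t-L))$. Using $1-P\le r\mathrm e^{-y}$ and $1-\mathrm e^{-y}\ge y/(1+y)$, we get

$$\delta_{a,L}^u\ge\pi_a^u\frac P{1-P}\ge\pi_a^u\frac{\mathrm e^yy^r}{r(1+y)^r}\ge c_r\pi_a^u\Big(\frac mT\Big)^r\ge c_r\frac{\pi_a^um}{\rho T}.$$

The last step uses $m>\rho^2$ and $T^{r-1}=\rho^{2r-1}$. This proves (14).

Every $\omega$ in (11) is at most $1/(\eta T)$. Also $\sum_{a\in\mathcal B}F_{p_a}(\mathbf x_a)\le T\Gamma(t_0)$. Substituting (14) into (11) and applying (12) gives

$$E\le\frac{C_rN\rho|\mathcal L|}{\eta^2T}\big(\Gamma(t_0)+f^\star\big).$$

This proves (9) for $r\ge2$.

*Step 4: Solving (9).* We may take $\mu T\ge1$. For $0\le t\le T_1$, put

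$$J(t)=(1-\mu)f^\star-F(\bar{\mathbf x}(T_1))+\frac1T\sum_{s=t}^{T_1-1}\Gamma(s).$$

For $t<T_1$, inequality (9) says that $J(t)\le f^\star-F(\bar{\mathbf x}(t))+\mu\Gamma(t)$. Hence $J(t)\le f^\star+\mu\Gamma(t)$ and $J(t)\le(1+\mu)\Gamma(t)$. Since $J(t+1)=J(t)-\Gamma(t)/T$, these give

$$J(t+1)-f^\star\le\Big(1-\frac1{\mu T}\Big)(J(t)-f^\star),\qquad J(t+1)\le\Big(1-\frac1{(1+\mu)T}\Big)J(t).$$

Note that $\mu\ln N$ is $O(\beta)$ if $r=1$ and is at most $C_r\beta^{1/3}$ otherwise. So $t_1=\lceil\mu T\ln N\rceil$ is less than $T_1$. Starting from $J(0)-f^\star\le\mu Nf^\star$, the first recursion gives $J(t_1)\le(1+\mu)f^\star$. The second then gives

$$J(T_1)\le(1+\mu)\exp\Big(-\frac{T_1-t_1}{(1+\mu)T}\Big)f^\star\le\Big(\frac1{\mathrm e}+O(\eta+\mu\ln N)\Big)f^\star.$$

As $J(T_1)=(1-\mu)f^\star-F(\bar{\mathbf x}(T_1))$, the theorem follows from monotonicity and Lemma 3.1(c). $\square$

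**Proof of Proposition 5.2.** Apply Lemma B.3 with $\mathcal S=\mathcal A$ and $\rho=\lceil\frac18T^{(r-1)/(2r-1)}\rceil$. Then $M\le2T/\rho$. On the ring we may take $\lambda=\rho(\rho-1)/T$.

If $\rho=1$, then $\lambda=0$. Otherwise $\rho\le\frac14T^{(r-1)/(2r-1)}$, and

$$\lambda^r<\frac{\rho^{2r}}{T^r}\le\frac\rho{4T}\le\frac1{2M}.$$

In both cases the ratio is at most $2rM/N\le32r\,T^{r/(2r-1)}/N$. $\square$

## Appendix B: Auxiliary Results

**Lemma B.1.** *Let $\mathbf z\le\mathbf x\le\mathbf y$ in $[0,1]^n$, with all entries of $\mathbf z$ at most $1/2$. Then*

$$F_p(\mathbf x)-F_p(\mathbf y)\le2F_p(\mathbf z)\sum_{q\ne p}(y_q-x_q).$$

**Proof.** Write $\mathbf v^{q\to0}$ for $\mathbf v$ with coordinate $q$ set to zero. The function $F_p$ is multilinear, nonnegative and nonincreasing. So for $\mathbf v\ge\mathbf z$ and $q\ne p$,

$$-\frac{\partial F_p}{\partial x_q}(\mathbf v)\le F_p(\mathbf v^{q\to0})\le F_p(\mathbf z^{q\to0})\le\frac{F_p(\mathbf z)}{1-z_q}\le2F_p(\mathbf z).$$

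Integrate along the segment from $\mathbf x$ to $\mathbf y$. $\square$

The next lemma is where Theorem 5.4 exploits connectivity. Its proof averages over projections in random directions, a device borrowed from Kaufman's proof of Marstrand's projection theorem [18].

**Lemma B.2.** *Let $\mathcal L$ be the set of powers of two in $[1,8N]$. For each decision $a=(i,t)$ and each $L\in\mathcal L$, there is a set $\mathcal K_L(a)$ of at most $2L^2$ decisions of agents other than $i$, each preceding $a$ and made at time $t-L$ or later, with the following property. For all nonnegative weights $\nu_a$ on the decisions,*

$$\sum_{\{a,b\}:\,a\parallel b}\nu_a\nu_b\le5N\sum_a\nu_a\Big(\nu_a+\sum_{L\in\mathcal L}\frac{16}L\sum_{b\in\mathcal K_L(a)}\nu_b\Big).$$

**Proof.** Let $\phi(i)$ be the time at which a depth-first walk of a spanning tree first visits $i$. The values $\phi(i)$ are distinct integers in $[0,2N-2]$, and $d(i,j)\le|\phi(i)-\phi(j)|$. Put

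$$\mathcal K_L(i,t)=\{(j,s):1\le|\phi(i)-\phi(j)|\le t-s\le L\}.$$

This set involves at most $2L$ agents and $L$ times, and its members have the stated properties.

Choose $v$ uniformly from $[1,2]$ and give $(i,t)$ the label $\lfloor t-v\phi(i)\rfloor$. Suppose that distinct decisions $a=(i,t)$ and $b=(j,s)$ receive the same label. Then $i\ne j$, and we may assume $D=\phi(i)-\phi(j)\ge1$. From $|t-s-vD|<1$ and integrality, we get $D\le t-s\le2D<4N$.

Thus $b\in\mathcal K_L(a)$, where $L\in\mathcal L$ is the least power of two with $L\ge t-s$. For this pair, the probability of equal labels is at most $2/D\le8/L$. Let $S_k$ be the total weight of the decisions with label $k$. It follows that

$$\mathbb E\sum_kS_k^2\le\sum_a\nu_a\Big(\nu_a+\sum_{L\in\mathcal L}\frac{16}L\sum_{b\in\mathcal K_L(a)}\nu_b\Big).$$

Decisions with equal labels are comparable, so concurrent decisions have different labels. Their times differ by less than $N$, so their labels differ by at most $5N$. For every $v$, the Cauchy–Schwarz inequality now gives

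$$\sum_{\{a,b\}:\,a\parallel b}\nu_a\nu_b\le\sum_{l=1}^{5N}\sum_kS_kS_{k+l}\le5N\sum_kS_k^2.$$

Take expectations. $\square$

**Lemma B.3.** *Let $\mathcal S\subset\mathcal A$ be nonempty, let $r,\rho\ge1$ be integers, and put $M=\lceil T/\rho\rceil$. Suppose that $\lambda^r/r!<1/(2M)$ and*

$$\frac1T\sum_{j\in\mathcal S\setminus\{i\}}(\rho-d(i,j))_+\le\lambda\qquad\text{for all }i\in\mathcal S.$$

*Then there is an $r$-fold coverage instance on which every exact run has ratio at most $2rM/|\mathcal S|$.*

**Proof.** Put $\gamma_k=1+(M+1-k)/M$ for $1\le k\le M+1$. There are $M$ shared points, of weights $\gamma_1,\dots,\gamma_M$. Each $i\in\mathcal S$ also has a private point of weight $\gamma_{M+1}=1$. Agent $i\in\mathcal S$ has $M+1$ policies: the $k$th observes shared point $k$ for $k\le M$, and the last observes its private point. Every other agent has one policy, which observes nothing. Thus $f^\star\ge|\mathcal S|$.

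We show by induction on $k\le M$ that no policy of index greater than $k$ is selected before time $k\rho$. The case $k=0$ is vacuous.

Let $k\ge1$, $t<k\rho$ and $i\in\mathcal S$. By induction, index $k$ is not selected before time $(k-1)\rho$. By Lemma 5.1, the vector $\mathbf x_i(t)$ records at most $(\rho-d(i,j))_+$ selections of index $k$ by each other agent $j\in\mathcal S$. Their total mass is at most $\lambda$. So $\mathcal R_{\mathbf x_i(t)}$ contains $r$ or more of these policies with probability at most $\lambda^r/r!$.

Since $\gamma_k\le2$, the derivative of the $k$th policy of agent $i$ exceeds $\gamma_k-1/M=\gamma_{k+1}$. No policy of larger index has derivative above $\gamma_{k+1}$. This completes the induction.

As $M\rho\ge T$, no private point is ever observed. The output has value at most $r\sum_{k\le M}\gamma_k\le2rM$. $\square$
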